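# A Staircase of Block-Size Thresholds for Gaussian Universality with Feature-Adapted Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bae and Jeong argue that Gaussian equivalence in the hidden manifold model extends to standardized inputs with independent blocks, provided the block size $m$ is small compared with the latent dimension $D$. We determine how far this holds uniformly over the input law. We take proportionally many random $\tanh$ features, a single-unit teacher, and $m=D^{\alpha+o(1)}$ with $0<\alpha<1$. The blocks are whitened and sub-Gaussian, and their law may depend on the features and the teacher.

We find an infinite sequence of thresholds $\alpha_k=(k+1)/(k+2)$. Above $\alpha_k$, an explicit Gaussian mixture lets a linear student fit the degree-$k$ Hermite component of the teacher. A matching lower bound gives the exact optimal error for every $\alpha$ off the thresholds. The time-averaged error of online stochastic gradient descent (SGD) approaches this value at small learning rates and long times. The first three thresholds, $1/2$, $2/3$ and $3/4$, are also sharp for the mean, the covariance and, at fixed delocalized weights, the Gaussianity of the student preactivation. Laws in this class that are chosen independently of the features show no staircase.

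## I. Introduction

Online learning in teacher–student networks is tractable when the preactivations are Gaussian [2]. The hidden manifold model carries this approach to inputs that are nonlinear functions of a latent vector [3]. For Gaussian latent vectors, its *Gaussian equivalence property* is now rigorous. It implies that a linear readout of proportionally many odd random features captures only part of the linear component of the teacher [4–6].

Universality has since been proved for mixtures of finitely many Gaussians [7], for linear models with block-dependent covariates [8, 9], and for SGD on mixtures of product measures [10]. It can fail for localized weights [10], for non-Gaussian factors [11], and with quadratically many features [12].

The closest precedents for our result are those of Moniri et al. [13] and Demir and Doğan [14]. There, a readout gains polynomial components one degree at a time, after a large gradient step or under a growing covariance spike. Both mechanisms increase the covariance between the arguments of the features and the teacher preactivation.

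Bae and Jeong [1] give the latent vector independent non-Gaussian blocks of size $m$. They state error bounds for the mean, covariance and Gaussianity of the preactivations that are powers of $m/D$. Their assumptions constrain the feature matrix and the input law separately, so they allow the law to be adapted to the features. We ask which block sizes such a statement can cover. In our examples the features remain random, and every second moment of the latent vector is exactly that of a standard Gaussian.

For $\tanh$ features, a single-unit teacher and whitened sub-Gaussian blocks of size $D^{\alpha+o(1)}$, we prove the following.

- The best error of a linear student over all input laws is a step function of $\alpha$. The degree-$k$ component of the teacher leaves the error at $\alpha=(k+1)/(k+2)$.
- One finite Gaussian mixture, adapted to the features and the teacher direction, attains every step. SGD approaches the same error in time average at small learning rates and long times.
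- Uniform universality of the mean ends at $\alpha=1/2$ and that of the covariance at $2/3$. Gaussianity at fixed delocalized weights ends at $3/4$.

Section II recalls the model, and Section III defines the input laws. Section IV states the results and Section V derives them, with technical proofs in the appendices. Section VI discusses their scope, and Section VII concludes.

## II. Background

### A. Hidden Manifold Model

Let $D,N\to\infty$ with $D/N$ tending to a positive constant. The teacher direction $u_0=\widetilde W/\sqrt D$ and the feature directions $u_i=F_{\cdot,i}/\sqrt D$, $1\le i\le N$, are independent and uniform on the unit sphere of $\mathbb R^D$. Put $\Phi=[u_1,\dots,u_N]$ and $f=\tanh$. For a latent vector $C\in\mathbb R^D$ and student weights $w=W/\sqrt N$, define

$$
U_i=\langle u_i,C\rangle,\qquad X_i=f(U_i),\qquad \nu=U_0,\qquad \lambda=\sum_{i=1}^Nw_iX_i .
$$

The label is $y=\tilde g(\nu)$, where $\tilde g$ is continuous and of polynomial growth. The student predicts $g(\lambda)$ and has error $\epsilon_g(w)=\frac12\mathbb E(g(\lambda)-y)^2$. It is *linear* if $g(x)=x$.

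The expectation $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to the data, with the $u_i$ fixed. All limits are in probability over the $u_i$, and $\mathbb E_u$ averages over them. We write $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal variable, and $K$ for constants independent of $D$ and of the input law.

### B. Dynamics of the Student Weights

Online SGD uses a fresh sample at each step:

$$
w(p+1)=w(p)-\frac{\eta}{N}\,(g(\lambda)-y)\,g'(\lambda)\,X .
$$

Let $\bar\epsilon(T)$ be the average of $\mathbb E\,\epsilon_g(w(p))$ over $0\le p<\lceil TN\rceil$.

### C. The Gaussian Prediction

Let $\mathrm{He}_k$ be the monic Hermite polynomials, and set

$$
f_k=\mathbb E[f(Z)\mathrm{He}_k(Z)],\qquad \tilde g_k=\mathbb E[\tilde g(Z)\mathrm{He}_k(Z)],\qquad f_*^2=\sum_{k\ge3}\frac{f_k^2}{k!}.
$$

With $\rho(t)=1/\sinh(\pi t/2)$, we have

$$
f(x)=\int_0^\infty\sin(tx)\,\rho(t)\,dt,\qquad f_k=\int_0^\infty \operatorname{Im}[(\mathrm it)^k]\,e^{-t^2/2}\rho(t)\,dt. \tag{1}
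$$

Thus $f_k\ne0$ exactly when $k$ is odd.

For $C\sim\mathcal N(0,I)$, up to vanishing errors in norm [3–6],

$$
\mathbb EX=0,\qquad \operatorname{Cov}X=\Omega:=f_1^2\Phi^\top\Phi+f_*^2I,\qquad \mathbb E[\nu X]=f_1\Phi^\top u_0 .
$$

Define

$$
\kappa=f_*^2\,u_0^\top(f_1^2\Phi\Phi^\top+f_*^2I)^{-1}u_0,\qquad
\mathcal E_j=\frac12\sum_{k\ge j}\kappa_k\frac{\tilde g_k^2}{k!},
$$

where $\kappa_1=\kappa$ and $\kappa_k=1$ otherwise. Since $\|\Phi\|_{\rm op}\le K$ with probability tending to one, $\kappa$ stays away from zero. The best linear student on Gaussian inputs has error $\mathcal E_0+o(1)$; this also follows from Proposition 4 below.

## III. Method

### A. Block-Dependent Input Setting

Let $D=nm$, where $m=D^{\alpha+o(1)}$ and $0<\alpha<1$. Split the coordinates into $n$ blocks of size $m$. Write $C_b$ and $u_{ib}$ for restrictions to block $b$, and put $U_{ib}=\langle u_{ib},C_b\rangle$.

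**Assumption 1 (Admissible laws).** The blocks $C_b$ are independent, $\mathbb EC=0$, $\mathbb ECC^\top=I$, and $\mathbb Ee^{\langle a,C\rangle}\le e^{2|a|^2}$ for all $a\in\mathbb R^D$.

Let $\mathcal P$ be the class of these laws. Suprema and infima over $\mathcal P$ are taken after the $u_i$ have been drawn.

### B. Adapted Gaussian Mixture Setting

Put

$$
r=\lfloor m/\log^2D\rfloor,\qquad \chi=1-\frac3{\log D},\qquad \tau_i=\frac{2i-r-1}{r}\quad(1\le i\le r).
$$

In each block, independently, draw a uniform sign $s_b$. Given $s_b$, draw $Y_{1b},\dots,Y_{rb}$ independently from $\{-1,0,1,2\}$ with respective probabilities

$$
\tfrac1{12}\,\bigl(5+\tau_is_b,\;\;3-2\tau_is_b,\;\;3+\tau_is_b,\;\;1\bigr).
$$

The first three conditional moments of $Y_{ib}$ are $0$, $1+\tau_is_b/6$ and $1/2$. Set $Y_{0b}=s_b$. The vector $Y_b=(Y_{0b},\dots,Y_{rb})$ is then centered with identity covariance.

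Let $A_b=\sqrt n\,[u_{0b},\dots,u_{rb}]$. With probability tending to one, every $A_b$ has smallest singular value larger than $\chi$ (Appendix A). Then $B_b=\chi A_b(A_b^\top A_b)^{-1}$ has operator norm less than one. Define $P_*$ to be the law of

$$
C_b=B_bY_b+(I-B_bB_b^\top)^{1/2}Z_b,
$$

where the $Z_b\sim\mathcal N(0,I_m)$ are independent of each other and of $Y$.

Each block is a finite Gaussian mixture with identity covariance. Hoeffding's lemma, applied first given the signs and then to the signs, gives $\mathbb Ee^{\langle a,C\rangle}\le e^{9|a|^2/8}$. Hence $P_*\in\mathcal P$. The law does not depend on $\tilde g$.

Because $A_b^\top B_b=\chi I$, we have exactly

$$
U_i=\frac{\chi}{\sqrt n}\sum_bY_{ib}+G_i\qquad(0\le i\le r), \tag{2}
$$

where $G_i\sim\mathcal N(0,1-\chi^2)$ is independent of $Y$.

The design has a simple motivation. Skewness gives each of the $r$ selected features a mean of order $n^{-1/2}$. The signs change the variance of its argument by about $\tau_i\nu/(6\sqrt n)$. Expanding the mean in this change produces a degree-$k$ polynomial of $\nu$ with amplitude $n^{-(k+1)/2}$. Averaging over the features leaves noise of order $r^{-1/2}$, and the two balance at $\alpha=(k+1)/(k+2)$.

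## IV. Results

Write $\alpha_k=(k+1)/(k+2)$ for $k\ge0$. When $\alpha$ is not one of these numbers, let $j$ be the least integer with $\alpha<\alpha_j$.

### A. Generalization Error Results

**Theorem 1 (Staircase).** For a linear student and $\alpha\notin\{\alpha_0,\alpha_1,\dots\}$,

$$
\inf_{P\in\mathcal P}\ \inf_{w\in\mathbb R^N}\epsilon_g(w)=\mathcal E_j+o(1).
$$

The law $P_*$ attains this value up to $o(1)$. If $\alpha<1/2$, then $\inf_w\epsilon_g(w)=\mathcal E_0+o(1)$ uniformly over $\mathcal P$.

The lower bound needs no restriction on $w$. For a ReLU teacher, the first steps are as follows.

| Range of $\alpha$ | Optimal error |
|---|---|
| $(0,1/2)$ | $(1+\kappa)/8$ |
| $(1/2,2/3)$ | $(1+\kappa)/8-1/(4\pi)$ |
| $(2/3,3/4)$ | $1/8-1/(4\pi)$ |
| $(3/4,4/5)$ | $1/8-3/(8\pi)$ |

For every teacher, the optimal error tends to zero as $\alpha\uparrow1$, although $m/D\to0$ polynomially at each $\alpha<1$.

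### B. SGD Dynamics Results

**Theorem 2.** Run SGD on samples from $P_*$, and fix $T>0$.

(a) Let the student be linear, with $\alpha\notin\{\alpha_0,\alpha_1,\dots\}$, $0<\eta<1$ and $|w(0)|\le1$. Then

$$
\mathcal E_j-o(1)\le\bar\epsilon(T)\le\frac{\mathcal E_j+K/(\eta T)}{1-\eta}+o(1),
$$

where $K$ depends only on $\tilde g$. If $\alpha>2/3$ and $w(0)=0$, the term $K/(\eta T)$ can be omitted.

(b) Let $g=\tilde g$ be continuous and piecewise $C^1$ with $0<c\le g'\le1$, for example a leaky ReLU. If $\alpha>2/3$, $0<\eta<c$ and $w(0)=0$, then $\bar\epsilon(T)\to0$. On Gaussian inputs, the same student has $\inf_w\epsilon_g(w)\ge c^2\kappa/2-o(1)$.

For example, take $\tilde g=\mathrm{He}_2$ and $3/4<\alpha<4/5$. No linear student on Gaussian inputs asymptotically beats the zero predictor. Under $P_*$, SGD from zero has vanishing time-averaged error for every $T>0$.

### C. Preactivation Distribution Results

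**Theorem 3.**

(a) *Mean.* If $\alpha<1/2$, then $\sup_{\mathcal P}|\mathbb EX|\to0$. If $\alpha>1/2$, then $|\mathbb EX|\to\infty$ under $P_*$.

(b) *Covariance.* If $\alpha<2/3$, then $\|\operatorname{Cov}X-\Omega\|_{\rm op}$ and $|\mathbb E[\nu X]-f_1\Phi^\top u_0|$ tend to zero uniformly over $\mathcal P$. If $\alpha>2/3$, both diverge under $P_*$.

(c) *Gaussianity.* Let $w$ be a deterministic sequence of unit vectors with $\max_i|w_i|\to0$, and put $\hat\lambda=(\lambda-\mathbb E\lambda)/\sqrt{\operatorname{Var}\lambda}$. If $\alpha<3/4$, the Kolmogorov distance satisfies

$$
\sup_{\mathcal P}d_{\rm KS}(\hat\lambda,Z)\to0 .
$$

If $\alpha>3/4$, there is such a sequence $w$ for which $\hat\lambda$ converges in law under $P_*$ to $(1-Z^2)/\sqrt2$. If $\alpha>4/5$, the constant weights $W_i=1$ give this limit.

## V. Derivation of the Thresholds

The argument has two parts. We first bound how far the features can depart from a universal multilinear approximation. We then construct readouts under $P_*$ that attain the same exponents.

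### A. Decomposition by Number of Blocks

We use the Hoeffding decomposition [15]. Let $\Pi_k$ be the orthogonal projection of $L^2(P)$ onto the closed span of products of centered functions of $k$ distinct blocks. Thus $\Pi_0=\mathbb E$. Put $\Pi_{\ge j}=\sum_{k\ge j}\Pi_k$.

Let $e_k$ be the $k$th elementary symmetric polynomial, and define

$$
\ell_i=(U_{i1},\dots,U_{in}),\qquad \Lambda_i=\sum_kf_k\,e_k(\ell_i).
$$

The variable $e_k(\ell_i)$ lies in the range of $\Pi_k$. The second moments of $\Lambda$ are the same for all admissible laws.

For an array $h=(h_1,\dots,h_N)$ in a Hilbert space, set

$$
\|h\|_*=\sup_{|w|\le1}\Bigl\|\sum_iw_ih_i\Bigr\|,\qquad \|h\|_{\max}=\max_i\|h_i\|.
$$

For complex spaces we allow complex $w$. The Gram matrix of $(h_i\otimes h_i')_i$ is the entrywise product of the two Gram matrices. The Schur product theorem therefore gives

$$
\|(h_i\otimes h_i')_i\|_*\le\|h\|_*\,\|h'\|_{\max}. \tag{3}
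$$

This includes scalar arrays, for which $\|\cdot\|_*$ is the Euclidean norm.

Let $H$ be the direct sum over $b$ of the centered $L^2$ functions of $C_b$. Define $J_k:H^{\otimes k}\to L^2(P)$ by

$$
J_k(h^1\otimes\dots\otimes h^k)=\frac1{k!}\sum_{b_1,\dots,b_k\ \rm distinct}h^1_{b_1}\cdots h^k_{b_k}.
$$

Then $J_kh^{\otimes k}=e_k(h)$. Orthogonality between different sets of blocks, and Cauchy–Schwarz over the $k!$ orderings of each set, give $\|J_k\|\le1/\sqrt{k!}$. Since $\|\ell_i\|=1$ and $\|\ell\|_*=\|\Phi\|_{\rm op}$, we obtain

$$
\|e_k(\ell_i)\|\le\frac1{\sqrt{k!}},\qquad \|(e_k(\ell_i))_i\|_*\le\frac{\|\Phi\|_{\rm op}}{\sqrt{k!}}\quad(k\ge1). \tag{4}
$$

**Lemma 1 (Uniform approximation).** Put $L=\log^4D$. For each fixed $j\ge0$, with probability tending to one,

$$
\sup_{\mathcal P}\|\Pi_{\ge j}(X-\Lambda)\|_*\le K\left(L\sqrt D\,n^{-(j+2)/2}+n^{-1/2}\right).
$$

The right side vanishes when $\alpha<\alpha_j$. The proof is in Appendix B.

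**Lemma 2 (Teacher expansion).** Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\sum_b\mathbb E\xi_b^2=1$ and $\|\xi_b\|_{L^q}\le K_qn^{-1/2}$ for every $q$. Put $S=\sum_b\xi_b$. Uniformly over such arrays, for fixed $k$,

$$
\|k!\,e_k(\xi)-\mathrm{He}_k(S)\|\to0,\qquad \Bigl\|\tilde g(S)-\sum_p\tilde g_p\,e_p(\xi)\Bigr\|\to0 .
$$

*Proof.* By Newton's identities, $k!\,e_k$ is a fixed polynomial in the power sums $S_p=\sum_b\xi_b^p$. It equals $\mathrm{He}_k(S_1)$ when $S_2=1$ and $S_p=0$ for $p\ge3$. In every $L^q$, the sum $S_1$ is bounded, while $S_2-1$ and the higher sums are $O(n^{-1/2})$. This proves the first claim.

By Lyapunov's central limit theorem and uniform integrability,

$$
\Bigl\|\tilde g(S)-\sum_{p\le k}\tilde g_p\mathrm{He}_p(S)/p!\Bigr\|^2\to\sum_{p>k}\tilde g_p^2/p! .
$$

The $e_p(\xi)$ are orthogonal with squared norms at most $1/p!$. Letting $k\to\infty$ proves the second claim. ∎

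### B. Hermite Readouts under the Adapted Mixture

**Lemma 3.** For each fixed $k\ge0$ there is a deterministic $w^{(k)}$, supported on $\{1,\dots,r\}$, such that under $P_*$

$$
|w^{(k)}|\le K\,\frac{n^{(k+2)/2}\log D}{\sqrt D},\qquad
\|\langle w^{(k)},X\rangle-\mathrm{He}_k(\nu)\|\le K|w^{(k)}|+o(1).
$$

Both quantities tend to zero when $\alpha>\alpha_k$.

*Proof.* We compute the conditional mean given $s=(s_b)$, isolate one degree, and bound the conditional variance.

*Conditional mean.* Given $s_b$, the characteristic function of $Y_{ib}$ is $\psi(x)+\tau_is_b(\cos x-1)/6$. Here $\psi$ is the unconditional characteristic function, which satisfies

$$
\psi(x)=1-\frac{x^2}2-\frac{\mathrm ix^3}{12}+O(x^4),\qquad |\operatorname{Im}\psi(x)|\le K|x|^3 .
$$

Take $x=\chi t/\sqrt n$. Using (2) and multiplying over blocks,

$$
\mathbb E[\sin tU_i\mid s]=\sum_{p=0}^n\tau_i^p\,\gamma_p(t)\,e_p(s/\sqrt n), \tag{5}
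$$

where

$$
\gamma_p(t)=n^{p/2}e^{-(1-\chi^2)t^2/2}\Bigl(\frac{\cos x-1}6\Bigr)^p\operatorname{Im}\bigl[\psi(x)^{n-p}\bigr].
$$

For $|z|\le1$ we have $|\operatorname{Im}z^q|\le q|\operatorname{Im}z|$. Hence

$$
|\gamma_p(t)|\le Kt^3n^{-1/2}(t^2/\sqrt n)^p ,
$$

with $K$ independent of $p$. Put $\gamma_p=\int_0^\infty\gamma_p(t)\rho(t)\,dt$. For fixed $p$, dominated convergence gives

$$
n^{(p+1)/2}\gamma_p\to\Bigl(-\frac1{12}\Bigr)^{p+1}\int_0^\infty t^{2p+3}e^{-t^2/2}\rho(t)\,dt\ne0. \tag{6}
$$

The terms of (5) with $p>k$ have total $L^2$ norm at most $Kt^{2k+5}n^{-(k+2)/2}$. For $t\le n^{1/4}$, this follows from orthogonality and $\|e_p\|^2\le1/p!$. For larger $t$, the claimed bound exceeds one, while the terms form an orthogonal projection of a function bounded by one. Integrating against $\rho$ gives, uniformly in $i\le r$,

$$
\mathbb E[X_i\mid s]=\sum_{p\le k}\tau_i^p\gamma_p\,e_p(s/\sqrt n)+O_{L^2}(n^{-(k+2)/2}). \tag{7}
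$$

*Isolating degree $k$.* The matrix $(r^{-1}\sum_i\tau_i^{p+p'})_{0\le p,p'\le k}$ converges to the invertible moment matrix of the uniform law on $[-1,1]$. So there is $q\in\mathbb R^r$ with $\max_i|q_i|\le K/r$ and $\sum_iq_i\tau_i^p=\delta_{pk}$ for $p\le k$.

Set $w^{(k)}=k!\,q/\gamma_k$. By (6), its norm is at most $Kn^{(k+1)/2}/\sqrt r$, as required. By (7),

$$
\mathbb E[\langle w^{(k)},X\rangle\mid s]=k!\,e_k(s/\sqrt n)+O_{L^2}(n^{-1/2}).
$$

By (2), $\nu-n^{-1/2}\sum_bs_b\to0$ in every $L^p$. Lemma 2 therefore identifies the right side with $\mathrm{He}_k(\nu)$ up to $o(1)$ in $L^2$.

*Conditional variance.* Let $w$ be supported on $\{1,\dots,r\}$. Given $Y$, the variable $\lambda$ is $\|\Phi\|_{\rm op}|w|$-Lipschitz in $(Z_b)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\lambda\mid Y)\le K|w|^2$. By (2), $\mathbb E[X_i\mid Y]$ depends only on $\sum_bY_{ib}$. These conditional means are bounded by one and are independent given $s$. Thus

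$$
\|\lambda-\mathbb E[\lambda\mid s]\|\le K|w|, \tag{8}
$$

which completes the proof. ∎

### C. Optimal Generalization Error

*Proof of Theorem 1.* By Lemmas 1 and 2, uniformly over $\mathcal P$ and $w$,

$$
\|\Pi_{\ge j}(\lambda-y)\|^2=\sum_{k\ge j}\Bigl\|f_k\sum_iw_ie_k(\ell_i)-\tilde g_ke_k(\ell_0)\Bigr\|^2+o(1+|w|^2).
$$

The term $k=1$ equals $|f_1\Phi w-\tilde g_1u_0|^2$. For $k=0,2$ we have $f_k=0$, and the term is $\tilde g_k^2/k!+o(1)$. For fixed $k\ge3$, the Gram matrix of $(\sqrt{k!}\,e_k(\ell_i))_{0\le i\le N}$ is $I+o(1)$ by Lemma 4(ii) in Appendix A. Equation (4) controls the tail in $k$. Therefore

$$
\|\Pi_{\ge j}(\lambda-y)\|^2=Q_j(w)+o(1+|w|^2), \tag{9}
$$

where

$$
Q_j(w)=\mathbf 1_{j\le1}\,|f_1\Phi w-\tilde g_1u_0|^2+|w|^2\!\!\sum_{k\ge\max(j,3)}\!\frac{f_k^2}{k!}+\sum_{k\ge j,\ k\ne1}\frac{\tilde g_k^2}{k!}.
$$

The minimum of $Q_j$ is $2\mathcal E_j$. It is attained at $w^G=f_1\tilde g_1\Omega^{-1}\Phi^\top u_0$ if $j\le1$, and at $0$ otherwise. Comparing with $w=0$ shows that $|w^G|\le|\tilde g_1|/f_*$.

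The coefficient of $|w|^2$ in $Q_j$ is a positive constant, so the error term in (9) changes the infimum by $o(1)$. Since $2\epsilon_g(w)\ge\|\Pi_{\ge j}(\lambda-y)\|^2$, the lower bound follows. We now find a matching $w^*$ in three cases.

*Case $j=0$.* Here $\Pi_{\ge0}$ is the identity, so $w^*=w^G$ works for every admissible law.

*Case $j\ge2$.* Take $w^*=\sum_{k<j}\tilde g_kw^{(k)}/k!$. Lemmas 2 and 3 give $|w^*|\to0$ and $\epsilon_g(w^*)\to\mathcal E_j$ under $P_*$.

*Case $j=1$.* Put $\mu=\mathbb EX$ under $P_*$. Its first $r$ entries equal $\gamma_0$, so $|\mu|\to\infty$ by (6).

The law $P_*$ does not depend on $u_i$ for $i>r$, and $u\mapsto\mathbb Ef(\langle u,C\rangle)$ is odd and 1-Lipschitz. The spherical Poincaré inequality, $\operatorname{Var}_uh\le\operatorname{Lip}(h)^2/(D-1)$, gives $\mathbb E_u\sum_{i>r}\mu_i^2\le K$. The entries of $w^G$ are exchangeable, so $\mathbb E_u\sum_{i\le r}(w_i^G)^2\le Kr/N\to0$. Splitting the inner product at $r$ yields $\langle w^G,\mu\rangle=o(|\mu|)$. Consequently

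$$
w^*=w^G+\frac{\tilde g_0-\langle w^G,\mu\rangle}{|\mu|^2}\,\mu
$$

satisfies $|w^*-w^G|\to0$ and $\mathbb E(\lambda-y)\to0$. By (9), $\epsilon_g(w^*)=\mathcal E_1+o(1)$. ∎

### D. Error along SGD

*Proof of Theorem 2.* We use the standard potential argument for online gradient descent [17]. Suppose $c\le g'\le1$, and fix a comparator $w^*$. Put $\lambda^*=\langle w^*,X\rangle$, $\Delta=g(\lambda)-y$ and $\Delta_*=g(\lambda^*)-y$. For some $\theta\in[c,1/c]$,

$$
2\Delta g'(\lambda)(\lambda-\lambda^*)=2\theta\Delta(\Delta-\Delta_*)\ge\theta(\Delta^2-\Delta_*^2)\ge c\Delta^2-\Delta_*^2/c .
$$

Since $|X|^2\le N$,

$$
|w(p+1)-w^*|^2\le|w(p)-w^*|^2-\frac\eta N\bigl[(c-\eta)\Delta^2-\Delta_*^2/c\bigr].
$$

Taking expectations and summing gives

$$
(c-\eta)\,\bar\epsilon(T)\le\frac{\epsilon_g(w^*)}c+\frac{|w(0)-w^*|^2}{2\eta T}.
$$

For (a), take $c=1$ and the comparator of Section V C. The lower bound is Theorem 1.

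For (b), take $w^*=w^{(1)}$ and apply Lemma 3. On Gaussian inputs, use $|g(\lambda)-g(\nu)|\ge c|\lambda-\nu|$ and the value $\mathcal E_0=\kappa/2$ for the identity teacher. ∎

### E. Mean, Covariance and Gaussianity

*Proof of Theorem 3.* Lemma 1 with $j=0$ gives the first half of (a), because $\mathbb E\Lambda=0$. With $j=1$ it gives the first half of (b). Indeed, $\mathbb E[\nu\Lambda]=f_1\Phi^\top u_0$, and $\operatorname{Cov}\Lambda=\Omega+o(1)$ by (4) and Lemma 4(ii).

Above the respective thresholds, Lemma 3 gives vectors of vanishing norm whose readouts approach $1$ and $\nu$. This forces the stated divergences.

The first assertion of (c) is proved in Appendix C. For $\alpha>3/4$, take $w=-w^{(2)}/|w^{(2)}|$. The vector $q$ in Lemma 3 has $|q|\ge r^{-1/2}$, so $\max_i|w_i|\le K/\sqrt r$. That lemma gives $\hat\lambda+\mathrm{He}_2(\nu)/\sqrt2\to0$ in $L^2$.

Finally, let $W_i=1$. Sign symmetry of the $u_i$ with $i>r$ gives $\mathbb E_u\|N^{-1/2}\sum_{i>r}X_i\|^2\le1$. Since $\sum_i\tau_i=0$, Eqs. (7) and (8) give

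$$
\lambda-\mathbb E\lambda=\frac{\gamma_2\sum_i\tau_i^2}{\sqrt N}\Bigl[e_2(s/\sqrt n)+O_{L^2}(n^{-1/2})\Bigr]+R,
$$

with $\|R\|$ bounded in probability. By (6), the prefactor is negative and of order $\sqrt D\,n^{-5/2}/\log^2D$. It diverges when $\alpha>4/5$, and Lemma 2 gives the limit. ∎

## VI. Discussion

### A. Relation to Bounds in Powers of $m/D$

The law $P_*$ meets the spectral, fourth-moment and block-variance assumptions used in the proofs of [1], with exponent $\beta=1$. Our feature matrix is the column-normalized Gaussian matrix of that paper. Theorem 3 therefore shows that those assumptions do not imply asymptotic Gaussianity of $\lambda$ whenever $m/D\to0$, even for constant weights.

The argument for $\lambda$ in Appendix C of [1] passes from an entrywise bound on a remainder covariance to the same bound on its quadratic form. That step can lose a factor of order $N$. The Berry–Esseen bounds of [1] for $U_i$ and $\nu$ are unaffected. Its simulations are also not contradicted, since $P_*$ lies outside the simulated parametric family.

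### B. Laws Independent of the Features

Our mixture depends on $r=o(N)$ columns of $F$. Some dependence on $F$ is necessary.

**Proposition 4.** Let $0<\alpha<1$, and let $P\in\mathcal P$ be chosen independently of $F$; it may depend on $u_0$. Then $\|X-\Lambda\|_*\to0$, and a linear student has $\inf_w\epsilon_g(w)=\mathcal E_0+o(1)$.

The proof is in Appendix D. For whitened sub-Gaussian laws fixed before the features are drawn, the Gaussian prediction for second moments thus holds throughout $\alpha<1$.

### C. Limitations

The thresholds are sharp as exponents, and we do not treat the windows $\alpha=\alpha_k$. The positive statements require whitening, which is stronger than coordinatewise standardization. The mixture has $2\cdot4^r$ components per block, and we make no claim about a bounded number of components. Theorem 2 concerns time-averaged errors of single-unit students and does not identify a limiting differential equation.

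## VII. Conclusion

We have determined how much whitened, sub-Gaussian block dependence can help a linear student on random $\tanh$ features. If the input law is independent of the features, the optimal error keeps its Gaussian value for every $\alpha<1$. If the law may be adapted to them, the degree-$k$ component of the teacher becomes fully accessible at block size $D^{(k+1)/(k+2)+o(1)}$, and no earlier. The first three of these thresholds separate universality of the mean, of the covariance and of the shape of the preactivation distribution.

## Appendix A: Estimates for the Feature Matrix

Let $M$ be the $N\times n$ matrix with entries $U_{ib}^3$. Define the event

$$
\mathcal T=\bigl\{|C|\le D^{10},\ \ |U_{ib}|\le n^{-1/2}\log D\text{ for all }i,b\bigr\}.
$$

**Lemma 4.** The following hold with probability tending to one.

(i) $\|\Phi\|_{\rm op}\le K$, $\max_{i\ge0,\,b}\bigl|n|u_{ib}|^2-1\bigr|=o(1)$, and every $A_b$ has smallest singular value larger than $\chi$.

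(ii) For fixed $k\ge3$, the matrices $(k!\,\mathbb E[e_k(\ell_i)e_k(\ell_{i'})])$ and $(\langle u_i,u_{i'}\rangle^k)$, indexed by $0\le i,i'\le N$, are $I+o(1)$ in operator norm.

(iii) Every $P\in\mathcal P$ satisfies $P(\mathcal T^c)\le2D^{-19}$ and $\mathbb E\|M\|_{\rm op}^2\le L^2Dn^{-3}$.

(iv) For a given deterministic unit vector $w$, we have $\max_b|(\Phi w)_b|\le Kn^{-1/2}$, where $(\Phi w)_b$ denotes block $b$. Moreover, on $\mathcal T$,

$$
\max_b\Bigl|\sum_iw_iU_{ib}^3\Bigr|\le L\sqrt m\,n^{-3/2}.
$$

*Proof.* (i) Write each $u_i$ as a normalized standard Gaussian vector. Chi-square concentration gives the block norms. It also shows that all normalizing factors are $\sqrt D\,(1+O(\sqrt{\log D/D}))$.

For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie in $\sqrt p\pm(\sqrt q+x)$ with probability at least $1-2e^{-x^2/2}$ [18]. This bounds $\|\Phi\|_{\rm op}$. Taking $(p,q,x)=(m,r+1,\sqrt m/\log D)$ and a union bound over blocks gives the claim about $A_b$.

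(ii) We have $\mathbb E[e_k(\ell_i)e_k(\ell_{i'})]=e_k(\omega)$ with $\omega_b=\langle u_{ib},u_{i'b}\rangle$. By (i), the diagonal entries of the matrix tend to one uniformly.

For $i\ne i'$, distinct monomials of $e_k(\omega)$ are orthogonal under $\mathbb E_u$ by sign symmetry. Independence of the length and direction of a Gaussian vector gives $\mathbb E_u\prod_{b\in S}\omega_b^2\le(m/D^2)^k$ for $|S|=k$. Thus $\mathbb E_ue_k(\omega)^2\le D^{-k}$. Also $\mathbb E_u\langle u_i,u_{i'}\rangle^{2k}\le KD^{-k}$. Both off-diagonal parts therefore have expected squared Frobenius norm $O(D^{2-k})$.

(iii) The bound on $P(\mathcal T^c)$ follows from Markov's inequality, Assumption 1 and (i).

Let $\phi(z)$ be the cube of $z$ after clipping $z$ to $[-\log D,\log D]$. For $x\in\mathbb R^D$, put $\widehat M(x)_{ib}=\phi(\sqrt n\langle u_{ib},x_b\rangle)$. The law of $(u_{ib})$ is invariant under a separate sign change of each $u_{ib}$, and $\phi$ is odd. For fixed $x$ and unit vectors $w,v$, Hoeffding's inequality gives

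$$
\mathbb P_u\bigl(|w^\top\widehat M(x)v|>a\log^3D\bigr)\le2e^{-a^2/2}.
$$

Take $1/4$-nets for $w$ and $v$, and a $D^{-2}$-net of $\{|x|\le D^{10}\}$. Their product has at most $e^{KD\log D}$ points. Moving $x$ by $D^{-2}$ changes $\widehat M$ by at most $3n\sqrt N D^{-2}\log^2D\le1$ in Frobenius norm. A union bound gives

$$
\sup_{|x|\le D^{10}}\|\widehat M(x)\|_{\rm op}\le K\sqrt D\log^{7/2}D .
$$

This event does not involve $P$. On $\mathcal T$ we have $n^{3/2}M=\widehat M(C)$. The contribution of $\mathcal T^c$ to $\mathbb E\|n^{3/2}M\|_{\rm op}^2$ is $o(1)$, by Cauchy–Schwarz and $\mathbb E\|n^{3/2}M\|_F^4\le K(Nn)^2$.

(iv) The vector $\Phi w$ is rotationally invariant and has norm at most $K$, which gives the first bound. For the second, repeat the net argument with $w$ fixed and $x\in\mathbb R^m$. Over all blocks, this requires only $ne^{Km\log D}$ points. ∎

## Appendix B: Derivation of the Uniform Approximation

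We prove Lemma 1 on the event of Lemma 4. There, $\|U_{ib}\|_{L^q}\le K_qn^{-1/2}$ for every admissible law.

Following McLeish [16], we compare an exponential with a product of linear factors. By (1),

$$
X-\Lambda=\int_0^\infty\operatorname{Im}\Xi(t)\,\rho(t)\,dt,\qquad
\Xi_i(t)=e^{\mathrm itU_i}-e^{-t^2/2}\prod_b(1+\mathrm itU_{ib}).
$$

Since $\|\Xi_i\|\le2$, the range $t>\log^2D$ contributes at most $K\sqrt Ne^{-\log^2D}$ to $\|\cdot\|_*$.

Fix $t\le\log^2D$. Write $A\lesssim B$ for $A\le Kt^2(1+t)^KB$. This factor is integrable against $\rho$, so it suffices to prove

$$
\|\Pi_{\ge j}\operatorname{Im}\Xi(t)\|_*\lesssim L\sqrt D\,n^{-(j+2)/2}+n^{-1/2}. \tag{B1}
$$

### 1. Characteristic functions

Put $\varphi_{ib}=\mathbb Ee^{\mathrm itU_{ib}}$ and $\varphi_i=\prod_b\varphi_{ib}$. Expanding real and imaginary parts separately gives

$$
\log\varphi_{ib}=-\tfrac{t^2}2|u_{ib}|^2+O(t^4n^{-2})+\mathrm i\Bigl[-\tfrac{t^3}6\mathbb EU_{ib}^3+O(t^5n^{-5/2})\Bigr].
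$$

Sum over $b$. Lemma 4(iii) gives $|\mathbb EM\mathbf 1|\le\sqrt n\,\mathbb E\|M\|_{\rm op}\le L\sqrt D/n$. Hence

$$
\varphi_i=e^{-t^2/2}\bigl(1+O(t^3n^{-1/2})\bigr),\qquad |(\operatorname{Im}\varphi_i)_i|\lesssim L\sqrt D/n . \tag{B2}
$$

We also have $1/\varphi_{ib}=1+\beta_{ib}+\mathrm i\beta'_{ib}$, with real $\beta_{ib}=O(t^2/n)$ and $\beta_{ib}'=O(t^3n^{-3/2})$.

### 2. Single-block terms

Let $\zeta_{ib}=e^{\mathrm itU_{ib}}/\varphi_{ib}-1$. Then $\zeta_i\in H$ and $\Pi_ke^{\mathrm itU_i}=\varphi_i\,e_k(\zeta_i)$. Write

$$
\zeta_i=\mathrm it\ell_i+z_i,\qquad z_i=a_i+\mathrm ia_i',
$$

with $a_i,a_i'$ real. Taylor expansion gives $\|z\|_{\max}\le d:=Kt^2n^{-1/2}$.

With a superscript $\circ$ denoting centering,

$$
\begin{aligned}
a'_{ib}&=(1+\beta_{ib})(\sin tU_{ib}-tU_{ib})^\circ+t\beta_{ib}U_{ib}+\beta_{ib}'(\cos tU_{ib})^\circ\\
&=-\tfrac{t^3}6(U_{ib}^3)^\circ+t\beta_{ib}U_{ib}+O_{L^2}(t^5n^{-5/2}).
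\end{aligned}
$$

For unit $w$, the first two terms are controlled by

$$
\sum_b\operatorname{Var}\Bigl(\sum_iw_iU_{ib}^3\Bigr)\le\mathbb E\|M\|_{\rm op}^2,\qquad
\sum_b\Bigl|\sum_iw_i\beta_{ib}u_{ib}\Bigr|^2\le n\|\Phi\|_{\rm op}^2\max_{i,b}\beta_{ib}^2 .
$$

The remainder has $\|\cdot\|_*$ norm at most $K\sqrt{Nn}\,t^5n^{-5/2}$. Therefore

$$
\|a'\|_*\lesssim L\sqrt D\,n^{-3/2}+n^{-1/2}. \tag{B3}
$$

### 3. Products over blocks

At level zero, $\Pi_0\operatorname{Im}\Xi_i=\operatorname{Im}\varphi_i$, which (B2) controls.

For $k\ge1$, the projection $\Pi_k\Xi_i$ is $J_k$ applied to $\varphi_i\zeta_i^{\otimes k}-e^{-t^2/2}(\mathrm it\ell_i)^{\otimes k}$. This tensor is the sum of the four terms below. Taking imaginary parts commutes with $J_k$ and does not increase $\|\cdot\|_*$.

| Term | Bound on $\Vert\cdot\Vert_*$ of its imaginary part |
|---|---|
| $(\varphi_i-e^{-t^2/2})(\mathrm it\ell_i)^{\otimes k}$ | $Kt^3n^{-1/2}e^{-t^2/2}t^k$ |
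| $\varphi_i[\zeta_i^{\otimes k}-(\mathrm it\ell_i)^{\otimes k}-z_i^{\otimes k}]$ | $Ke^{-t^2/2}\,kd\,(t+d)^{k-1}$ |
| $\varphi_i[z_i^{\otimes k}-a_i^{\otimes k}]$ | $k\,\Vert a'\Vert_*\,d^{k-1}$ |
| $\varphi_i\,a_i^{\otimes k}$ | $\vert(\operatorname{Im}\varphi_i)_i\vert\,d^k$ |

Each bound follows from (3), with $K$ independent of $k$:

- In the first row, use $\|\cdot\|_*$ on one factor $\ell$.
- In the second, every expanded product contains a factor $\ell$. Use $\|\cdot\|_*$ on it, and then $(t+d)^k-t^k\le kd(t+d)^{k-1}$.
- In the third, telescope into $k$ products, each containing a factor $a'$.
- In the fourth, $a_i$ is real, so use $\|\cdot\|_*$ on the scalar array $\operatorname{Im}\varphi_i$.

Different levels are orthogonal and $\|J_k\|^2\le1/k!$. We therefore square each bound, divide by $k!$, sum over $k\ge\max(j,1)$, and take the square root.

For large $D$ we have $d\le1$ and $(t+d)^2\le t^2+1$. The first two rows then contribute $\lesssim n^{-1/2}$. The last two contribute at most

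$$
K\|a'\|_*\,d^{\max(j-1,0)}+K\,|(\operatorname{Im}\varphi_i)_i|\,d^{\,j}. \tag{B4}
$$

Inserting (B2) and (B3) proves (B1). ∎

## Appendix C: Derivation of Gaussianity for $\alpha<3/4$

Work on the event of Lemma 4, and take any sequence of admissible laws. It suffices to prove convergence in law along that sequence. By Lemma 1 with $j=2$,

$$
\lambda-\mathbb E\lambda=\sum_bh_b+\sum_{k\ge3}f_k\sum_iw_ie_k(\ell_i)+o_{L^2}(1),\qquad h_b=\mathbb E[\lambda\mid C_b]-\mathbb E\lambda .
$$

### 1. Each block contributes little

Put $\bar f_{ib}(x)=\mathbb Ef(U_i-U_{ib}+x)$, so that $\mathbb E[\lambda\mid C_b]=\sum_iw_i\bar f_{ib}(U_{ib})$. By (1),

$$
\bar f_{ib}^{(p)}(0)=\int_0^\infty\operatorname{Im}\Bigl[(\mathrm it)^p\prod_{b'\ne b}\varphi_{ib'}\Bigr]\rho(t)\,dt .
$$

Equation (B2) and the expansion of $1/\varphi_{ib}$ give $\bar f_{ib}^{(p)}(0)=f_p+O(n^{-1/2})$ for $p=1,3$. They also give $|(\bar f_{ib}''(0))_i|\le KL\sqrt D/n$.

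Expand $\bar f_{ib}$ to third order; its fourth derivative is bounded. By Lemma 4(iv), the linear term of $\mathbb E[\lambda\mid C_b]$ is $\langle v,C_b\rangle$ with $|v|\le Kn^{-1/2}$. On $\mathcal T$, the quadratic term, the cubic term and the remainder are at most constant multiples of

$$
L\sqrt D\,n^{-2}\log^2D,\qquad L\sqrt m\,n^{-3/2}+\sqrt N\,n^{-2}\log^3D,\qquad \sqrt N\,n^{-2}\log^4D .
$$

All three vanish when $\alpha<3/4$. So $\mathbb E[\lambda\mid C_b]$ is within $o(1)$ of a constant outside an event of probability $3D^{-19}$. Since $|\lambda|\le\sqrt N$, we obtain, uniformly in $b$,

$$
\mathbb E|h_b|^3\le o(1)\,\mathbb Eh_b^2+D^{-10}. \tag{C1}
$$

### 2. Replacement by Gaussian blocks

Fix $k_0\ge3$, and put

$$
R=\sum_{k=3}^{k_0}f_k\sum_iw_ie_k(\ell_i),\qquad V=\sum_bh_b+R .
$$

The variance $\sigma^2=\sum_b\mathbb Eh_b^2+\|R\|^2$ is bounded below by Lemma 4(ii).

Replace the vectors $(h_b,C_b)$, one at a time, by centered Gaussian vectors with the same covariance. The part of $V$ that involves block $b$ is $h_b+R_b$, which is linear in the replaced vector. Applying (3), with $\|\cdot\|_{\max}$ on the factor $U_{ib}$, gives $\|R_b\|\le Kn^{-1/2}$.

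We use the following form of hypercontractivity [19]. Suppose independent centered isotropic blocks satisfy $\|\langle a,C_b\rangle\|_{L^4}\le K|a|$. Then the $L^4$ and $L^2$ norms of polynomials of bounded degree that are multilinear in the blocks are comparable. Thus $\mathbb E|R_b|^3\le Kn^{-3/2}$ at every stage of the replacement.

By Taylor's theorem and (C1), the expectation of a smooth test function of $V/\sigma$ with bounded derivatives changes in total by at most

$$
K\sigma^{-3}\sum_b\bigl(\mathbb E|h_b|^3+n^{-3/2}\bigr)=o(1).
$$

### 3. The Gaussian limit

After replacement, $\sum_bh_b$ lies in the first Wiener chaos. The degree-$k$ part of $R$ lies in the $k$th chaos. Up to the factor $f_k/k!$, its kernel is $\Theta_k=\sum_iw_iu_i^{\otimes k}$ with all entries that repeat a block deleted.

This deletion is an orthogonal projection. By Lemma 4(ii), the tensor has norm $1+o(1)$ both before and after it, so the deletion changes $\Theta_k$ by $o(1)$.

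By (3), every nontrivial matrix flattening of $\Theta_k$ has operator norm at most $\|\Phi\|_{\rm op}^2\max_i|w_i|\to0$. Hence all nontrivial self-contractions of the kernel vanish.

Finitely many Wiener integrals of distinct orders, with convergent variances and vanishing nontrivial self-contractions, converge jointly to independent Gaussians [20, 21]. Passing to subsequences on which the normalized variances converge shows that $V/\sigma$ converges in law to $Z$. Finally, let $k_0\to\infty$, using (4). ∎

## Appendix D: Laws Independent of the Features

We prove Proposition 4. Condition on $u_0$ and $P$. By (B4), it suffices to improve the bounds on $\|a'\|_*$ and $|(\operatorname{Im}\varphi_i)_i|$ for $t\le\log^2D$.

Regard $a_i'$ and $\vartheta_i=\sum_b\operatorname{Im}\log\varphi_{ib}$ as functions of $u_i$ on the symmetric convex set

$$
\mathcal K=\{u:\ |u|\le1,\ \max_b|u_b|^2\le2/n\}.
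$$

Both functions are odd. Differentiation in a direction $v$ gives

$$
\partial_v\varphi_{ib}=-t^2\langle u_{ib},v_b\rangle+O(t^3|v_b|/n),\qquad
\partial_vz_{ib}=\mathrm it\langle v_b,C_b\rangle\zeta_{ib}-e^{\mathrm itU_{ib}}\varphi_{ib}^{-2}\,\partial_v\varphi_{ib}.
$$

So $\vartheta_i$ is $Kt^3n^{-1/2}$-Lipschitz, and $a_i'$ is $Kt^2n^{-1/2}$-Lipschitz as a map into $H$. Extend both by composing with the metric projection onto $\mathcal K$. This preserves oddness and the Lipschitz constants, and changes nothing on the event of Lemma 4(i).

The spherical Poincaré inequality gives

$$
\mathbb E_u\sum_i\vartheta_i^2\le\frac{Kt^6}n,\qquad \|\mathbb E_u\,a_1'\otimes a_1'\|_{\rm op}\le\frac{Kt^4}{nD}.
$$

For $N$ independent identically distributed Hilbert-space vectors of norm at most $d$, Rudelson's inequality [22] gives

$$
\mathbb E_u\|a'\|_*^2\le K\bigl(N\|\mathbb E_u\,a_1'\otimes a_1'\|_{\rm op}+d^2\log N\bigr).
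$$

Here the right side is at most $Kt^4n^{-1}\log N$. Also $|\operatorname{Im}\varphi_i|\le|\vartheta_i|$.

Insert these bounds in (B4) with $j=0$, integrate against $\rho$, and apply Markov's inequality. This gives $\|X-\Lambda\|_*\to0$. Equation (9) then holds with $j=0$, which yields the error formula. ∎
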